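# Complex Stochastic Rounding: Constant Average Bit Width Is Enough for Federated Learning with Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In low precision federated learning (FL), the clients round every number they store and the server averages their results. Averaging removes the rounding noise, but it leaves the bias that this noise acquires in nonlinear operations. We remove that bias by rounding in the complex plane. Our rule returns a complex number with a random number of digits, constant on average, and it is exactly unbiased through every computation that stays holomorphic and bounded under errors of that size. For analytic losses on a bounded domain, FedAvg with weights, activations, gradients and accumulators all rounded then keeps its full precision rates: $\mathcal O(1/T)$ under strong convexity and $\mathcal O(1/\sqrt T)$ to stationarity otherwise. A tensor with $D$ entries never occupies more than $BD+\mathcal O(\log T)$ bits, where $B$ depends on the conditioning of local training but not on the number of rounds $T$. We also study gradient queries restricted to a fixed codebook with $B$ bits per parameter, on a normalized class of analytic strongly convex losses in dimension $d$. For $B$ above an absolute constant, the minimax error is of order $1/T+\exp(-\Theta(2^Bd))$ if the codebook may be complex. If it must be real, the error is $\Omega(T^{-1+4^{-B}/128})$ in every dimension, whatever the server does.

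## 1 Introduction

Federated learning [2] trains a shared model on data that stays on many client devices. These devices have little memory and bandwidth, while the server has plenty of both. Li et al. [1] proposed to exploit this asymmetry. Their clients train and communicate in low precision with stochastic rounding, and their server averages in high precision. Appealing to the law of large numbers, they argued that the server can recover a high precision model, and their 8-bit experiments match full precision training.

The theory has not reached this claim. The $\mathcal O(1/T)$ theorems of [1] require the quantization gap to be at most the step size times a gradient bound. The step size decays like $1/t$, so every number needs $\Omega(\log T)$ bits. The obstacle is that unbiasedness does not survive a nonlinearity. For a real rounding rule $Q$, the identities $\mathbb EQ(z)=z$ and $\mathbb EQ(z)^2=z^2$ together force $Q(z)=z$. In general, therefore, the average of many low precision models converges to the wrong limit.

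In this paper, we observe that the obstacle disappears over the complex numbers, where a nonzero error $e$ can satisfy $\mathbb Ee^l=0$ for all $l\ge1$. We construct a rounding rule with
$$\mathbb Ef(Q(z))=f(z)\tag{1}$$
for every bounded holomorphic $f$ on a small disc around $z$. This property passes through layers, back-propagation and local steps. The rule uses a random number of digits, but these numbers are independent across entries and so concentrate over a tensor. As a result, accuracy is paid for once per tensor instead of once per number.

The paper makes four contributions.

- **Exact recovery.** For analytic local training, the expected low precision result equals the full precision result, at constant expected bit width. Under a hard memory limit, $6s$ additional bits per tensor leave a bias proportional to $2^{-s}$ (Theorem 1).
- **Convergence.** With all stored tensors rounded, FedAvg on analytic losses over a bounded domain keeps its full precision rates under heterogeneous data and partial participation (Theorem 2). This includes tanh, GELU and SiLU networks, but not ReLU networks. For analytic strongly convex sample losses and a constant step size, the bit width for recovery is also independent of the number of local steps (Theorem 3).
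- **Optimality.** For gradient queries to a fixed codebook on a normalized analytic class, $\log_2(1+(\log T)/d)+\mathcal O(1)$ bits per parameter are necessary and sufficient for error $\mathcal O(1/T)$ (Theorem 4). This is a constant for all $T\le e^d$.
- **Separation.** In the same model, real codebooks need at least $\frac12\log_2\log T-\mathcal O(1)$ bits per parameter in every dimension, for any rounding and aggregation rules (Theorem 5).

## 2 Related Work

**Low Precision Training.** At fixed precision, the bounds of [3, 5, 6] give convergence to a neighborhood of a solution. SWALP [4] averages low precision iterates. It converges exactly on quadratics, and to a noise ball on general strongly convex losses. Tang et al. [7] keep the full precision rates of Adam and Muon with mantissas of $\mathcal O(\log T)$ bits. HALP [8] reaches any accuracy, but it keeps a full precision copy of the model and periodically computes gradients there. We know of no earlier guarantee of the full precision rate on general analytic losses with a bounded number of stored bits per weight.

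**Removing Rounding Bias.** ZipML [9] estimates a degree $m$ polynomial of an inner product without bias from $m$ independent quantizations of the data, at a cost of $\log_2m$ extra bits per entry. Beuzeville et al. [10] show that a stochastically rounded ReLU forward pass is exact in expectation when rounding never changes the sign of a pre-activation. Randomized multilevel estimators [11] can remove discretization bias at bounded expected cost, but applied to precision they occasionally hold the whole model in high precision. Counting bits per vector through a variable length code follows QSGD [12].

**Complex Noise and Potential Theory.** Stefanski [13] and Novick and Stefanski [14] cancel Gaussian measurement error in entire functions by adding imaginary noise. Discrete measures that reproduce holomorphic functions go back to Wolff [15]. The basic step of our rule splits a uniform part off a Poisson kernel and moves it to the center of the disc. We take this step from the discretization of Brownian motion by Furstenberg [16] and Lyons and Sullivan [17]. Our contribution is to run it on successively finer grids, which gives a rounding rule with bounded error and a short code, and to derive the consequences for training.

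## 3 Preliminary

### 3.1 Federated Learning

There are $N$ clients with data distributions $\mathcal D_1,\dots,\mathcal D_N$. The goal is to minimize
$$F(w)=\frac1N\sum_{k=1}^N\mathbb E_{\xi\sim\mathcal D_k}\ell(w;\xi)$$
over a compact convex set $\mathcal W\subset\mathbb R^d$. In each of $T$ rounds, FedAvg selects $K$ clients uniformly without replacement. Each runs $E$ steps of SGD from the global model on independent samples. The server averages the results and applies the projection $\Pi$ onto $\mathcal W$.

### 3.2 Computation with Rounded Tensors

Norms are Euclidean for vectors and tensors, and operator norms for Jacobians. We write $\mathbb Z[\mathrm i]=\mathbb Z+\mathrm i\mathbb Z$ and $x\cdot y=\sum_jx_jy_j$, without conjugation.

As in [1], each tensor operation is applied to stored operands and its result is rounded before being stored. Formally, a *program* produces complex tensors $z_1,\dots,z_n$ in order. It stores $y_j=z_j+e_j$, where $e_j$ is the rounding error, and $z_j$ is a function of $y_1,\dots,y_{j-1}$. For fixed inputs and data samples, its output is a function $\Psi(e_1,\dots,e_n)$ of the errors. The full precision output is $\Psi(0)$.

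**Definition 1.** Let $0<\rho\le Z$. A program is *$(\rho,Z,M)$-analytic* if, on the set of complex errors with $\max_j\|e_j\|<\rho$, the map $\Psi$ is holomorphic, $\|\Psi\|\le M$, and $\|z_j\|\le Z$ for all $j$.

The ratio $Z/\rho$ plays the role of a condition number. Any fixed composition of real analytic operations satisfies the definition for some constants, uniformly over a compact set of inputs. Examples include momentum, proximal terms, softmax, and Adam with denominator $\sqrt{v+\epsilon}$.

## 4 Method

### 4.1 Complex Stochastic Rounding

Let $P(y,\varphi)=(1-|y|^2)/|e^{\mathrm i\varphi}-y|^2$ be the Poisson kernel of the unit disc. It has mean one over $\varphi\in[0,2\pi)$, and it lies in $[\frac12,2]$ when $|y|\le\frac13$. Hence $(2P-1)/(2\pi)$ is a probability density for such $y$.

**Algorithm 1** Complex Stochastic Rounding of $z\in\mathbb C$ with gap $\delta$

Set $\zeta_0=z$. For $j=0,1,2,\dots$, with $\delta_j=2^{-j}\delta$:

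1. Choose $c_j\in\delta_j\mathbb Z[\mathrm i]$ with $|\zeta_j-c_j|\le\frac34\delta_j$, for example the nearest grid point.
2. Toss a fair coin. On heads, **return** $c_j$.
3. On tails, *jump*: put $y=(\zeta_j-c_j)/(\frac94\delta_j)$, draw $\varphi$ with density $(2P(y,\varphi)-1)/(2\pi)$, and set $\zeta_{j+1}=c_j+\frac94\delta_je^{\mathrm i\varphi}$.

Each jump adds one binary digit to the real part and one to the imaginary part, and the expected number of jumps is one. Including a unary length field, the result takes on average four more bits than a point of $\delta\mathbb Z[\mathrm i]$.

The tensor quantizer $Q$ has an *error radius* $R>0$ and a *reserve* $s\in\{0,1,\dots,\infty\}$. On a tensor with $D$ entries, it applies Algorithm 1 to each entry in turn, with $\delta=R/(6\sqrt D)$ and fresh randomness. Once $2(D+s)$ jumps have occurred in the tensor, all remaining coins count as heads. No randomness is shared between the server and the clients.

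**Remark 1.** The rule needs only a few digits of its input. The choice of $c_j$ has slack, because $\frac34>\frac1{\sqrt2}$. A jump can be sampled by proposing a uniform $\varphi$ and accepting it with probability $(2P-1)/3$. This probability is Lipschitz in $y$ and $\varphi$, so a digit-by-digit comparison with a uniform variable is still undecided after $m$ digits with probability $\mathcal O(2^{-m})$.

### 4.2 Local Training and Aggregation

**Algorithm 2** FedAvg with Complex Low Precision Local Training

Start from $x_0\in\mathcal W$. For $t=0,\dots,T-1$:

1. The server selects a set $\mathcal S_t$ of $K$ clients and sends each an independent rounding $w^k=Q(x_t)$.
2. Client $k$ sets $v_0^k=0$. For $j=0,\dots,E-1$, it draws $\xi^k_j\sim\mathcal D_k$ and computes
$$w_j^k=Q(w^k-\eta_tv_j^k),\qquad g_j^k=Q\big(\mathrm{Grad}(w_j^k;\xi_j^k)\big),\qquad v_{j+1}^k=Q(v_j^k+g_j^k).$$
It then sends $v_E^k$ to the server.
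3. The server sets $x_{t+1}=\Pi\big(x_t-\frac{\eta_t}K\sum_{k\in\mathcal S_t}\operatorname{Re}v_E^k\big)$.

Here $\mathrm{Grad}$ evaluates the usual gradient formulas on complex operands, without conjugation, and rounds each intermediate tensor by $Q$. If $Q$ is the identity, Algorithm 2 is exactly FedAvg. Unlike in [1], the client keeps its gradient sum separate from the received model, so the rounding noise reaches the server multiplied by $\eta_t$. Theorem 3 treats the in-place update of [1].

## 5 Theoretical Analysis

We first show that averaging recovers the full precision computation. We then derive convergence rates and lower bounds. All proofs are in the appendix.

### 5.1 Assumptions and Notations

Suppose that $\mathrm{Grad}$ stores $n_0\ge0$ intermediate tensors. Let $g(w,e;\xi)$ be its output when they receive the errors $e=(e_1,\dots,e_{n_0})$, so that $g(w,0;\xi)=\nabla\ell(w;\xi)$ for real $w$.

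**Assumption 1.** *There are constants $0<r\le G$ such that $\|w\|\le G$ on $\mathcal W$ and the following holds for every $\xi$. On the set of complex $(w,e)$ with $\operatorname{dist}(w,\mathcal W)<r$ and $\max_j\|e_j\|<r$, the map $g$ is holomorphic, and $g$ and all intermediate tensors have norm at most $G$.*

**Assumption 2.** *Each $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz on the real points at distance less than $r$ from $\mathcal W$. For each $x\in\mathcal W$, the average $\frac1{KE}\sum_{k\in\mathcal S_t}\sum_j\nabla\ell(x;\xi_j^k)$ has variance at most $V$ over the choice of clients and samples.*

**Assumption 3.** *$\nabla^2F\succeq\mu I$ on $\mathcal W$ for some $\mu>0$, and $\nabla F(w^*)=0$ for some $w^*\in\mathcal W$.*

The client distributions may differ arbitrarily. Assumption 1 is the only nonstandard condition, and it holds for common smooth networks.

**Proposition 1.** *Consider a fully connected network of depth $H$ with tanh, GELU or SiLU activations and squared or softmax cross-entropy loss. Suppose that the inputs, the label vectors and the points of $\mathcal W$ have norm at most $A$. Then back-propagation satisfies Assumptions 1 and 2 with $n_0=4H-1$ and constants depending only on $H$ and $A$.*

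### 5.2 Recovery of the Full Precision Computation

**Theorem 1.** *Run a $(\rho,Z,M)$-analytic program with $n$ tensors, rounding each by $Q$ with radius $R=\theta\rho$, where $0<\theta<1$. Let $\hat\Psi$ be the output and put $B=19+2\log_2(Z/R)$. Then $\|\hat\Psi-\Psi(0)\|\le2\theta M$, and the following hold.*

*(a) If $s=\infty$, a stored tensor with $D$ entries occupies at most $BD$ bits in expectation, and*
$$\mathbb E\hat\Psi=\Psi(0).$$

*(b) If $s<\infty$, it always occupies at most $BD+6s$ bits, and*
$$\|\mathbb E\hat\Psi-\Psi(0)\|\le2Mn\,2^{-s}.$$

By part (a) and the strong law of large numbers, the average of independent low precision runs converges almost surely to the full precision result. This is the recovery principle proposed in [1].

### 5.3 Convergence Analysis

Without convexity, we use the standard stationarity measure for constrained problems [19]. Let $\hat x$ minimize $F(y)+L\|y-x\|^2$ over $y\in\mathcal W$, and put $\mathcal G(x)=2L(x-\hat x)$. If $\hat x$ is an interior point, then $\mathcal G(x)=\nabla F(\hat x)$.

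**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 2 with $R=\theta r/4$, where $0<\theta<1$, and with $\eta_t=\alpha_t/E$, where $0<\alpha_t\le r/(8G)$. Put*
$$B=25+2\log_2\frac{EG}{\theta r},\qquad n=1+E(n_0+3),\qquad\varepsilon=4Gn\,2^{-s}.$$
*Every tensor with $D$ entries that a client stores, receives or sends occupies at most $BD+6s$ bits. If $s=\infty$, it occupies at most $BD$ bits in expectation, and $\varepsilon=0$.*

*(a) If Assumption 3 also holds, take an integer $\gamma\ge\max\{2L/\mu,16G/(\mu r)\}$ and $\alpha_t=2/(\mu(t+\gamma))$. Then*
$$\mathbb E\|x_T-w^*\|^2\le\frac{8}{\mu^2T}\Big(V+\frac{16\theta^2G^2}K\Big)+\frac{\gamma^2\|x_0-w^*\|^2+32L^2G^2\mu^{-4}\log(1+T)}{T^2}+\frac{4\varepsilon^2}{\mu^2}.$$

*(b) Without convexity, a constant $\alpha_t=\alpha$ gives*
$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G(x_t)\|^2\le\frac{4(F(x_0)-\min_{\mathcal W}F)}{\alpha T}+16LG^2\alpha+4(LG\alpha+\varepsilon)^2.$$

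With $s=\lceil\log_2(nT)\rceil$, these bounds are $\mathcal O(1/T)$ and, for $\alpha\asymp T^{-1/2}$, $\mathcal O(1/\sqrt T)$. Every tensor with at least $s$ entries then uses at most $B+6$ bits per entry. With $s=\infty$, a single choice of $Q$ gives convergence to the exact optimum in (a).

Theorem 2 limits the movement within a round. Under contraction, recovery holds for local training of any length.

**Theorem 3.** *Suppose that every $\ell(\cdot;\xi)$ is $\mu$-strongly convex on $\mathbb R^d$, and that its gradient extends holomorphically to $\{\|\operatorname{Im}w\|<r\}$ with Jacobian norm at most $L$. Fix samples $\xi_j$ and a step size $0<\eta\le1/L$. Assume that the exact iterates $u_{j+1}=u_j-\eta\nabla\ell(u_j;\xi_j)$, started at $u_0\in\mathbb R^d$, have norm at most $G$, where $G\ge r$. With $R=\eta\mu^2r/(16L)$, let*
$$w_0=Q(u_0),\qquad w_{j+1}=Q\big(w_j-\eta\nabla\ell(w_j;\xi_j)\big).$$
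*Then $\|\mathbb Ew_E-u_E\|\le4G(E+1)2^{-s}$ for every $E$. The storage bounds of Theorem 1 hold with $B=29+2\log_2(LG/(\eta\mu^2r))$.*

### 5.4 Optimal Bit Width

Let $\mathcal T=\{w\in\mathbb C^d:\|\operatorname{Im}w\|<1\}$. Consider all functions $F$ that are holomorphic on $\mathcal T$, are real on $\mathbb R^d$, satisfy $\|\nabla^2F-I\|\le\frac12$ on $\mathcal T$, and have their real minimizer $w^*$ in the unit ball. A query at $w$ returns $\nabla F(w)+\xi$, where the noise vectors are i.i.d., real, of mean zero and of norm at most one.

For an integer $B\ge1$, a *$B$-bit method* fixes a codebook $\mathcal C\subset\mathcal T$ of at most $2^{Bd}$ points, which are the models a client can hold. It makes $T$ adaptive, possibly randomized queries in $\mathcal C$ and returns any $\hat w\in\mathbb R^d$. The server sees the answers exactly and may process them in any way.

Let $\mathcal E_{\mathbb C}$ be the infimum over such methods of the worst case value of $\mathbb E\|\hat w-w^*\|^2$. Define $\mathcal E_{\mathbb R}$ in the same way with $\mathcal C\subset\mathbb R^d$.

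**Theorem 4.** *There are absolute constants $B_0,c,C>0$ such that for all $d,T\ge1$ and $B\ge B_0$,*
$$\max\Big\{\frac1{3600\,T},\ e^{-200\cdot2^Bd}\Big\}\le\mathcal E_{\mathbb C}\le C\Big(\frac1T+e^{-c\,2^Bd}\Big).$$
*The lower bound holds for all $B\ge1$. The upper bound is attained by projected SGD with a variant of Algorithm 1.*

**Theorem 5.** *For all $B,d,T\ge1$,*
$$\mathcal E_{\mathbb R}\ge\frac1{3600}\,T^{-1+4^{-B}/128}.$$

Thus for $T\le e^d$, an absolute constant number of bits per parameter gives error $\mathcal O(1/T)$ with complex weights. With real weights, every constant bit width loses a power of $T$, even under vector quantization.

## 6 Conclusion

For analytic losses, a server can recover full precision training by plain averaging from clients whose average bit width does not grow with the target accuracy. Rounding in the complex plane makes this possible. In the fixed codebook model it gives the optimal bit width up to an additive constant, while no real format of constant bit width attains the same rate.

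---

The appendix is organized as follows.

- Sections A, B and C prove Theorems 1, 2 and 3.
- Section D proves Theorems 4 and 5.
- Section E proves Proposition 1.
- Section F states the limitations.

## A Proof of Theorem 1

**Lemma 1.** *Algorithm 1 stops almost surely, and its output $Y$ satisfies $|Y-z|<6\delta$. Moreover, $\mathbb Ef(Y)=f(z)$ for every bounded holomorphic, possibly vector valued, $f$ on the disc $\{|y-z|<6\delta\}$.*

*Proof.* The coins are fair and independent, so the algorithm stops. By the triangle inequality,
$$|c_j-z|+\tfrac94\delta_j\le\sum_{l\le j}\big(\tfrac34+\tfrac94\big)\delta_l<6\delta.$$
Hence the closed disc of radius $\frac94\delta_j$ around $c_j$ lies in the domain of $f$. Put $f_j(\varphi)=f(c_j+\frac94\delta_je^{\mathrm i\varphi})$, and let $y$ be as in step 3. The Poisson formula and the mean value property give
$$f(\zeta_j)=\int_0^{2\pi}P(y,\varphi)f_j(\varphi)\frac{d\varphi}{2\pi}=\frac12f(c_j)+\frac12\int_0^{2\pi}\big(2P(y,\varphi)-1\big)f_j(\varphi)\frac{d\varphi}{2\pi}.\tag{2}$$
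The right side is the expected value of $f$ after one iteration. Let $X_j=f(Y)$ if the algorithm has stopped before iteration $j$, and $X_j=f(\zeta_j)$ otherwise. By (2), this is a bounded martingale. It starts at $f(z)$ and converges almost surely to $f(Y)$, so bounded convergence finishes the proof. □

**Lemma 2.** *Let $z\in\mathbb C^D$ with $\|z\|\le Z$, and let $R\le Z$.*

*(i) For every $s$, $\|Q(z)-z\|<R$.*

*(ii) For $s=\infty$, identity (1) holds for every bounded holomorphic $f$ on $\{\|y-z\|<R\}$.*

*(iii) When run with the same randomness, the quantizers with reserves $s$ and $\infty$ differ with probability at most $2^{-s}$.*

*(iv) If $J$ jumps occur, then $Q(z)$ is encoded in at most $D(13+2\log_2(Z/R))+3J$ bits, by a prefix code depending only on $D,Z,R$.*

*Proof.* The distance bound in Lemma 1 holds for every sequence of coins, and $6\delta\sqrt D=R$. This proves (i). For $s=\infty$, the entries are rounded independently, and the ball in (ii) contains the open polydisc of radius $6\delta$. Applying Lemma 1 to one entry at a time proves (ii).

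For $s=\infty$, the count $J$ is a sum of $D$ independent variables that take the value $j\ge0$ with probability $2^{-j-1}$. Thus $\mathbb EJ=D$ and $\mathbb E(3/2)^J=2^D$. The two quantizers can differ only if $J>2(D+s)$. By Markov's inequality, this has probability at most $2^D(4/9)^{D+s}\le2^{-s}$, which proves (iii).

For (iv), view $Q(z)/\delta$ as a point of $\mathbb R^{2D}$. Its norm is at most $2Z/\delta=12\sqrt DZ/R$. The unit grid cube containing it therefore lies in the ball of radius $a=(12+\sqrt2)\sqrt DZ/R$. The number of such cubes is at most the volume of this ball, which is
$$\frac{\pi^Da^{2D}}{D!}\le\Big(\frac{\pi ea^2}D\Big)^D\le\big(2^{11}Z^2/R^2\big)^D.$$
The index of the cube thus takes at most $D(12+2\log_2(Z/R))$ bits. The jump counts of the entries take $D+J$ bits in unary, and the fractional digits take $2J$ bits. □

*Proof of Theorem 1.* By induction over the tensors and Lemma 2(i), all errors satisfy $\|e_j\|<\theta\rho$, and all $z_j$ have norm at most $Z$. The storage bounds follow from Lemma 2(iv), using $\mathbb EJ=D$ in (a) and $J\le2(D+s)$ in (b).

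The map $\lambda\mapsto\Psi(\lambda e/\theta)-\Psi(0)$ is holomorphic on the unit disc, vanishes at zero, and is bounded by $2M$. The Schwarz lemma at $\lambda=\theta$ gives $\|\hat\Psi-\Psi(0)\|\le2\theta M$.

Let $s=\infty$, and define $X_j=\Psi(e_1,\dots,e_j,0,\dots,0)$. This is the output obtained by finishing the program exactly after the first $j$ roundings. Condition on the first $j-1$ roundings. Then $z_j$ is fixed, and
$$y\mapsto\Psi(e_1,\dots,e_{j-1},y-z_j,0,\dots,0)$$
is bounded and holomorphic on $\{\|y-z_j\|<R\}$. By Lemma 2(ii), the conditional mean of $X_j$ is $X_{j-1}$. Hence $\mathbb E\hat\Psi=\mathbb EX_n=X_0=\Psi(0)$.

Finally, couple the runs with reserves $s$ and $\infty$. By Lemma 2(iii) and a union bound, they differ with probability at most $n2^{-s}$. Both outputs have norm at most $M$, which proves (b). □

## B Proof of Theorem 2

Write the server step as $x_{t+1}=\Pi(x_t-\alpha_th_t)$, where $h_t=\frac1{KE}\sum_{k\in\mathcal S_t}\operatorname{Re}v_E^k$.

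**Lemma 3.** *Under the hypotheses of Theorem 2, its storage bounds hold and $\|h_t\|\le2G$. Moreover, $h_t=\nabla F(x_t)+\chi_t+b_t$, where, conditionally on the previous rounds,*
$$\mathbb E\chi_t=0,\qquad\mathbb E\|\chi_t\|^2\le V',\qquad\|b_t\|\le A\alpha_t+\varepsilon,\tag{3}$$
*with $V'=V+16\theta^2G^2/K$ and $A=LG$.*

*Proof.* Fix a client and its samples. Regard the broadcast and the local steps as a program with output $v_E/E$. It stores $n=1+E(n_0+3)$ tensors. Give each of them an arbitrary error of norm less than $\rho=r/4$.

We show by induction that $\|v_j\|\le2jG$. If this holds for some $j<E$, then
$$\|w_j-x_t\|<2\rho+2\eta_tEG\le3r/4.$$
Assumption 1 therefore applies at $w_j$ and gives $\|v_{j+1}\|\le2jG+G+2\rho\le2(j+1)G$.

It follows that the output is a composition of holomorphic maps, and that every tensor has norm at most $2EG$ before rounding. So the program is $(r/4,2EG,2G)$-analytic. Theorem 1 applies with $Z/R=8EG/(\theta r)$, which gives the storage bounds. Also $\|h_t\|\le2G$.

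Let $\bar h_t$ be the mean of $h_t$ over the roundings, given $x_t$, the selected clients and their samples. Let $h_t^0=\frac1{KE}\sum_{k,j}\nabla\ell(x_t;\xi_j^k)$. Define
$$\chi_t=(h_t^0-\nabla F(x_t))+(h_t-\bar h_t),\qquad b_t=\bar h_t-h_t^0.$$
The two terms of $\chi_t$ have mean zero and are uncorrelated. The first has variance at most $V$. The second averages $K$ conditionally independent terms, each of variance at most $(4\theta G)^2$ by Theorem 1.

By the same theorem, $\bar h_t$ is within $\varepsilon$ of the average gradient along the exact local trajectories. These trajectories stay within $\alpha_tG$ of $x_t$, so that average is within $LG\alpha_t$ of $h_t^0$. □

The remaining steps are standard; compare [18, 19].

**Lemma 4.** *Suppose that $\mu I\preceq\nabla^2F\preceq LI$ on $\mathcal W$, that $\nabla F(w^*)=0$ with $w^*\in\mathcal W$, and that $h_t=\nabla F(x_t)+\chi_t+b_t$ satisfies (3) for some $V',A,\varepsilon\ge0$. Let $\alpha_t=2/(\mu(t+\gamma))$ for an integer $\gamma\ge2L/\mu$. Then $\Delta_t=\mathbb E\|x_t-w^*\|^2$ satisfies*
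$$\Delta_T\le\frac{8V'}{\mu^2T}+\frac{\gamma^2\Delta_0+32A^2\mu^{-4}\log(1+T)}{T^2}+\frac{4\varepsilon^2}{\mu^2}.$$

*Proof.* Write $\alpha=\alpha_t\le1/L$. An exact gradient step contracts the distance to $w^*$ by the factor $1-\alpha\mu$, and $\Pi$ is nonexpansive. Young's inequality gives
$$\begin{aligned}\Delta_{t+1}&\le(1+\alpha\mu)\big[(1-\alpha\mu)^2\Delta_t+\alpha^2V'\big]+\Big(1+\frac1{\alpha\mu}\Big)\alpha^2(A\alpha+\varepsilon)^2\\&\le(1-\alpha\mu)\Delta_t+2\alpha^2V'+\frac{4\alpha}\mu(A^2\alpha^2+\varepsilon^2).\end{aligned}$$
Put $\tau=t+\gamma\ge2$ and multiply by $\tau(\tau-1)$:
$$\tau(\tau-1)\Delta_{t+1}\le(\tau-1)(\tau-2)\Delta_t+\frac{8V'}{\mu^2}+\frac{32A^2}{\mu^4\tau}+\frac{8\varepsilon^2(\tau-1)}{\mu^2}.$$
Sum over $t<T$ and divide by $S=(T+\gamma-1)(T+\gamma-2)\ge T^2$. The claim follows from $\sum1/\tau\le\log(1+T)$ and $\sum(\tau-1)\le S/2$. □

*Proof of Theorem 2.* Lemmas 3 and 4 give the storage bounds and part (a).

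For (b), let $\Phi(x)=F(\hat x)+L\|\hat x-x\|^2$. The function minimized by $\hat x$ is $L$-strongly convex, so $F(x)\ge F(\hat x)+\frac32L\|\hat x-x\|^2$ for $x\in\mathcal W$. Together with $L$-smoothness, this gives $\langle\hat x-x,\nabla F(x)\rangle\le-L\|\hat x-x\|^2$. Since $\Pi$ is nonexpansive,
$$\Phi(x_{t+1})\le F(\hat x_t)+L\|\hat x_t-x_t+\alpha h_t\|^2\le\Phi(x_t)+2L\alpha\langle\hat x_t-x_t,h_t\rangle+4L\alpha^2G^2.$$
Take expectations, use (3), and apply $\|\mathcal G\|\|b_t\|\le\frac14\|\mathcal G\|^2+\|b_t\|^2$. This yields
$$\frac\alpha4\mathbb E\|\mathcal G(x_t)\|^2\le\mathbb E\Phi(x_t)-\mathbb E\Phi(x_{t+1})+\alpha(LG\alpha+\varepsilon)^2+4L\alpha^2G^2.$$
Summing over $t$ proves (b), because $\Phi(x_0)\le F(x_0)$ and $\Phi\ge\min_{\mathcal W}F$. □

## C Proof of Theorem 3

Put $a=\mu r/(4L)$ and $\rho=\eta\mu a/2\le a$. Let $H_j(w)$ be the Jacobian of $\nabla\ell(w;\xi_j)$. On the complex ball of radius $r$ around $u_j$, the Schwarz lemma gives
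$$\|H_j(w)-H_j(u_j)\|\le2L\|w-u_j\|/r.$$
The matrix $H_j(u_j)$ is real and symmetric, with spectrum in $[\mu,L]$. Hence $\|I-\eta H_j(w)\|\le1-\eta\mu/2$ whenever $\|w-u_j\|<a$.

Give the $E+1$ stored models arbitrary errors of norm less than $\rho$. Then $\|w_0-u_0\|<a$, and inductively
$$\|w_{j+1}-u_{j+1}\|<(1-\eta\mu/2)a+\rho=a.$$
The program with output $w_E$ is therefore $(\rho,2G,2G)$-analytic. Apply Theorem 1 with $\theta=\frac12$, for which $Z/R=32LG/(\eta\mu^2r)$. □

## D Proofs of Theorems 4 and 5

### D.1 The upper bound in Theorem 4

We modify Algorithm 1 so that jumps become rare. Fix an integer $m\ge2$, and put $q=4^{-m}$ and $\omega=e^{2\pi\mathrm i/(2m+1)}$. At iteration $j$, let $c_j$ and $y$ be as before, so that $|y|\le\frac13$. Define
$$p_\nu=\frac1{2m+1}\Big(1+2\operatorname{Re}\sum_{l=1}^my^l\omega^{-\nu l}\Big),\qquad\nu=0,\dots,2m.$$
These numbers are nonnegative because $\sum_{l\ge1}3^{-l}=\frac12$. Orthogonality of the roots of unity gives $\sum_\nu p_\nu\omega^{\nu l}=y^l$ for $0\le l\le m$. In particular, they sum to one.

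Let $\tilde P(\varphi)=\sum_\nu p_\nu P(\omega^\nu/4,\varphi)$. The expansion $P(y,\varphi)=1+2\operatorname{Re}\sum_{l\ge1}y^le^{-\mathrm il\varphi}$ gives
$$|\tilde P(\varphi)-P(y/4,\varphi)|\le2\sum_{l>m}4^{-l}(1+3^{-l})\le\tfrac{20}{27}q.$$
Since $P(y/4,\varphi)\ge\frac{11}{13}>\frac{20}{27}$, we have $\tilde P\le(1+q)P(y/4,\cdot)$. Consequently
$$\frac{P(y/4,\varphi)-(1-q)\tilde P(\varphi)}{2\pi q}\tag{4}$$
is a probability density.

With probability $1-q$, the modified rule draws $\nu$ from $(p_\nu)$ and returns $c_j+\frac94\delta_j\omega^\nu$. Otherwise it jumps to $\zeta_{j+1}=c_j+9\delta_je^{\mathrm i\varphi}$, with $\varphi$ drawn from (4). Apply the Poisson formula on the disc of radius $9\delta_j$ around $c_j$, both at $\zeta_j$ and at the possible outputs. It shows that one iteration preserves the mean of every holomorphic function, as in (2). All these discs lie within $\sum_j(\frac34+9)\delta_j<20\delta$ of $z$. So Lemma 1 holds for this rule with $20\delta$ in place of $6\delta$.

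To round a point $x$ of the real unit ball, use $\delta=1/(40\sqrt d)$ and allow at most $d$ jumps in total. If a further jump is called for, return the current $c_j$ instead. The error has norm less than $\frac12$, so the result lies in $\mathcal T$. The limit on jumps matters only if more than $d$ of the first $2d$ coins call for a jump. This has probability at most $4^dq^d\le2^{-md}$.

The counting in Lemma 2(iv) encodes the final centers in $\mathcal O(d)$ bits. Each entry has $2m+2$ possible offsets from its center. The possible outputs thus form a codebook with at most $C_0+\log_2m$ bits per parameter, for an absolute integer $C_0$. Set $B_0=C_0+1$ and $m=2^{B-C_0}$.

Now run projected SGD on the unit ball, using the real part of the answer at the rounded iterate. For $\|e\|<\frac12$ we have $\|\nabla F(x+e)-\nabla F(x)\|\le\frac34$. By the coupling used for Theorem 1, condition (3) holds with $V'=2$, $A=0$ and $\varepsilon=\frac32\,2^{-md}$. Lemma 4 with $\mu=\frac12$, $L=\frac32$ and $\gamma=6$ gives the upper bound. □

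### D.2 The exponential lower bound in Theorem 4

Fix a codebook $\mathcal C$ and let $m=2^{B+2}d$. For a real polynomial $p$ of degree at most $m$, put $\psi(w)=p(w)e^{-m\,w\cdot w}$. Requiring $p(0)=0$ and $\nabla\psi=0$ on $\mathcal C$ imposes at most $2d\,2^{Bd}+1$ real linear conditions. The space of polynomials has dimension
$$\binom{m+d}d\ge(1+2^{B+2})^d>2d\,2^{Bd}+1,$$
so there is a nonzero solution. Scale it so that $\max|p|=1$ on the real ball of radius $\frac12$.

We use Bernstein's growth inequality: a univariate polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $(1+2|z|)^m$ at every $z\in\mathbb C$. Any $w\in\mathbb C^d$ is a complex combination of at most two real orthonormal vectors, with coefficients of modulus at most $\|w\|$. When both coefficients lie in $[-\frac14,\frac14]$, we have $|p|\le1$. Applying the inequality in each coefficient gives $|p(w)|\le(1+8\|w\|)^{2m}$.

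Next,
$$\operatorname{Re}(w\cdot w)=\|w\|^2-2\|\operatorname{Im}w\|^2,\tag{5}$$
and $(1+8t)^2e^{-t^2}\le e^4$ for $t\ge0$. Hence $|\psi|\le e^{22m}$ when $\|\operatorname{Im}w\|\le3$. Cauchy's estimates then give $\|\nabla\psi\|\le e^{22m}$ and $\|\nabla^2\psi\|\le e^{22m}$ on $\mathcal T$.

On the real ball of radius $\frac12$, we have $\psi(0)=0$ and $\max|\psi|\ge e^{-m/4}$. Some point $x$ of this ball therefore has $\|\nabla\psi(x)\|\ge2e^{-m/4}$. Define
$$F_\pm(w)=\tfrac12(w-x)\cdot(w-x)\pm\tfrac14e^{-22m}\psi(w),\qquad g=\tfrac14e^{-22m}\nabla\psi(x).$$
Then $\|\nabla^2F_\pm-I\|\le\frac14$ on $\mathcal T$, and $e^{-23m}\le\|g\|\le\frac14$.

The minimizers satisfy $\|w_\pm-x\pm g\|\le\frac14\|w_\pm-x\|$. It follows that $\|w_\pm-x\|\le\frac43\|g\|\le\frac13$, so both functions are in the class. It also follows that $\|w_+-w_-\|\ge2\|g\|-\frac23\|g\|\ge\|g\|$.

The two gradients agree on $\mathcal C$, so the output of the method has the same law for both functions. For one of them, the mean squared error is at least $\|g\|^2/4\ge e^{-47m}\ge e^{-200\cdot2^Bd}$. □

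### D.3 Theorem 5 and the $1/T$ lower bound in Theorem 4

We use Assouad's method [20]. Let $\mathcal C\subset\mathbb R^d$ and $h=2^{-B-2}$. Since $2^{Bd}h^d<2^{-d}$, a comparison of volumes gives a real point $x$ with $\|x\|\le\frac12$ at distance at least $h$ from $\mathcal C$. Put
$$a=\tfrac18\log T,\qquad\beta=\tfrac1{20}T^{-1/2}e^{ah^2/2}.$$
For $v\in\{\pm\beta/\sqrt d\}^d$ and $y=w-x$, define
$$F_v(w)=\tfrac12\,y\cdot y+(v\cdot y)e^{-a\,y\cdot y},\qquad\nabla F_v(w)=y+e^{-a\,y\cdot y}(I-2a\,yy^\top)v.$$

**These functions belong to the class.** Differentiating again and using (5), we find on $\mathcal T$ that
$$\|\nabla^2F_v-I\|\le\beta e^{2a}e^{-a\|y\|^2}\big(6a\|y\|+4a^2\|y\|^3\big)\le5\beta\sqrt a\,e^{2a}\le5\beta e^{3a}\le\tfrac14.$$
Here we used $(6t+4t^3)e^{-t^2}\le5$ and $h\le\frac18$.

On the line $y=-\lambda v$, the gradient is $\big(-\lambda+e^{-a\lambda^2\beta^2}(1-2a\lambda^2\beta^2)\big)v$. The minimizer along this line is therefore the global minimizer. It equals $x-\lambda v$ for a number $\lambda$ that does not depend on the signs of $v$. Since $\nabla F_v(x)=v$, the Hessian bound gives $\frac23\le\lambda\le2$. As $\beta\le\frac1{20}$, the minimizer lies in the unit ball.

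**Neighboring functions are hard to distinguish.** For $w\in\mathcal C$, the vector $y$ is real and $\|y\|\ge h$. The inequality $(1+2t)e^{-t}\le2e^{-t/2}$ for $t\ge0$ gives
$$\|e^{-a\,y\cdot y}(I-2a\,yy^\top)\|\le2e^{-ah^2/2}.$$
Changing one sign of $v$ therefore shifts the gradient at any point of $\mathcal C$ by a vector $u$ with $\|u\|\le1/(5\sqrt{dT})$.

Let the noise have independent coordinates with density $\sqrt d\cos^2(\pi\sqrt d\,t/2)$ on $|t|\le1/\sqrt d$. It has mean zero and norm at most one. Its joint density $f$ satisfies
$$\int\Big(\sqrt{f(\xi-u)}-\sqrt{f(\xi)}\Big)^2d\xi\le\int\big(u\cdot\nabla\sqrt f\big)^2=\frac{\pi^2d}4\|u\|^2\le\frac1{10T}.$$
So, for every history and query, the two laws of the next answer have Hellinger affinity at least $1-1/(20T)$. Integrating out the answers from last to first shows that the two transcripts have affinity at least $(1-1/(20T))^T\ge0.95$. Their total variation distance is at most $\sqrt{1-0.95^2}<\frac12$.

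**Conclusion.** Draw $v$ uniformly. By the last bound, every guess of the sign of a given coordinate $v_j$ is wrong with probability at least $\frac14$. Apply this to the sign of $x_j-\hat w_j$. A wrong guess implies $|\hat w_j-w_j^*|\ge\lambda\beta/\sqrt d$. Summing over $j$ gives
$$\mathbb E\|\hat w-w^*\|^2\ge\frac{\lambda^2\beta^2}4\ge\frac{\beta^2}9=\frac{T^{-1+h^2/8}}{3600}.$$
Since $h^2/8=4^{-B}/128$, this proves Theorem 5.

For a complex codebook, repeat the argument with $x=0$ and $a=0$. The answer at $w$ is $w+v+\xi$, and changing one sign shifts it by a real vector of norm $1/(10\sqrt{dT})$, wherever $w$ lies. This gives $\mathcal E_{\mathbb C}\ge1/(3600T)$ and completes the proof of Theorem 4. □

## E Proof of Proposition 1

Let $\sigma$ be the activation, $a_0$ the input and $y$ the label vector. Back-propagation stores $a_0$, the pre-activations $u_l=W_la_{l-1}$ for $1\le l\le H$, and the output signal $c_H=u_H-y$ or $c_H=\operatorname{softmax}(u_H)-y$. For $1\le l<H$, it also stores
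$$a_l=\sigma(u_l),\qquad b_l=W_{l+1}^\top c_{l+1},\qquad c_l=\sigma'(u_l)\odot b_l.$$
These are $4H-1$ tensors. The output is $(c_la_{l-1}^\top)_{l\le H}$.

Each listed activation has $\sigma(0)=0$ and is holomorphic on the strip $|\operatorname{Im}z|\le1$, with $\sigma'$ and $\sigma''$ bounded there. If all entries of $u$ lie in this strip, then $\operatorname{Re}\sum_je^{u_j}\ge\cos(1)\sum_j|e^{u_j}|$. So $p=\operatorname{softmax}(u)$ is holomorphic with $\|p\|_1\le2$, and its Jacobian $\operatorname{diag}(p)-pp^\top$ has norm at most $6$. The norm of a matrix, outer or entrywise product is at most the product of the Euclidean norms of its factors.

None of these bounds involves the widths. Hence, at every $x\in\mathcal W$, all exact tensors and the gradient have norm at most some $A'=A'(H,A)\ge A$. Also, when its arguments are within distance one of their exact values, each operation is holomorphic and $\Lambda$-Lipschitz with respect to the largest change in an argument, for some $\Lambda=\Lambda(H,A)\ge1$.

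Take $r=(\Lambda+1)^{-4H}$, and suppose that $\|w-x\|<r$ and all errors have norm less than $r$. By induction, the $j$-th stored tensor differs from its exact value by less than $(\Lambda+1)^jr<1$, and the output differs by less than one. Assumption 1 follows with $G=A'+1$. Assumption 2 holds with $L=\Lambda^{4H}$ and $V=G^2$. □

## F Limitations

The positive results require analytic operations and complex arithmetic on the clients, and they do not cover ReLU. The bit width is an average over the entries of a tensor, and individual entries may be longer. As in [1], we count stored and transmitted bits, not the workspace inside one operation. The additive constants are not optimized, and the conditioning term grows with depth and with the norm of the weights. The theorems therefore describe how memory scales with accuracy and do not certify a particular 8-bit implementation. We report no experiments. The lower bounds apply to methods that access the loss through gradients at the points of a codebook fixed in advance.
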